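\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\En}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PD}{\mathcal{P}}
\newcommand{\PDA}{\mathfrak{P}}
\newcommand{\jp}{\mathbf{p}}
\newcommand{\Val}{\mathcal{V}}
\newcommand{\Uni}{\mathcal{U}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Sig}{\mathfrak{S}}
\newcommand{\Sud}{\mathfrak{E}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

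\title{Online Learning: Restricted Instances and Labels Chosen in Hindsight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rakhlin, Sridharan and Tewari bounded the minimax regret against a restricted adversary by a distribution-dependent sequential Rademacher complexity. In supervised learning, their theorem needs each label to be fixed before the later instances are drawn. We remove this requirement. We first replace their bound by a smaller quantity $\Sig_T$, which equals the value of the game with absolute loss for every restriction on the instances. We then show that regret $O(\Sig_T\log(2T/\Sig_T))$ is achievable even if the labels are chosen with knowledge of the entire instance sequence. This holds for arbitrary bounded function classes, under all history-independent restrictions, all deterministic constraints, and constrained moves corrupted by noise. A single entropy determines both values up to a logarithmic factor. Three lower bounds accompany the theorem. The logarithmic price of hindsight is necessary up to a triple logarithm. The price can be $\Omega(\sqrt T)$ if the restrictions depend on past noise. For proper learners it is polynomial in $T$, even with i.i.d. instances from a known distribution.
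\end{abstract}

\section{Introduction}

This paper builds on the minimax analysis of restricted adversaries by Rakhlin, Sridharan and Tewari \cite{RST11}. In their model, Nature draws each move from a distribution in a prescribed set. By varying the set one passes from i.i.d. data to worst-case data. We study the supervised version, in which the instances $x_t$ are restricted and the labels $y_t$ are free. Writing $\Reg$ for the regret to a class $\F$ after $T$ rounds, the value of the game is
\begin{align}\label{eq:V}
\Val_T=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \En\,\Reg(x_{1:T},y_{1:T}).
\end{align}
The main theorem of \cite{RST11}, Theorem 3 there, gives
\begin{align}\label{eq:RST}
\Val_T\le 2\sup_{\jp}\Rad_T(\phi(\F),\jp).
\end{align}
Here $\phi(\F)$ is the loss class, $\jp$ ranges over the allowed laws of the data, and $\Rad_T$ is the distribution-dependent sequential Rademacher complexity.

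Much has since been learned about \eqref{eq:V}. Adversaries with bounded densities are nearly as benign as i.i.d. ones \cite{HRS21,BDGR22}. Blanchard and Kpotufe \cite{BK25} characterized the binary classes that are learnable under a fixed set of distributions, and Blanchard, Shetty and Rakhlin \cite{BSR26} characterized the sets under which all VC classes are learnable. Dependent processes that the player can simulate are treated in \cite{VSGR26}.

In \eqref{eq:V}, the restriction on $x_t$ must hold conditionally on the past \emph{labels} as well as the past instances. In forecasting problems this is a strong assumption. If $y_t$ records a feature of $x_{t+1}$, the assumption can fail although the instances are i.i.d. A guarantee that uses only the law of the instances requires the maximum over labels to be inside the expectation:
\begin{align}\label{eq:U}
\Uni_T=\inf_{\text{player}}\ \sup_{\jp\in\PDA}\ \En_{x_{1:T}\sim\jp}\ \max_{y_{1:T}}\ \Reg(x_{1:T},y_{1:T}),
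\end{align}
where $\PDA$ is the set of allowed laws of the instances. This is the \emph{expected worst-case regret} of Wu, Heidari, Grama and Szpankowski \cite{WHGS23}. It has been bounded by constructing covers for classes of finite combinatorial dimension under particular processes, such as exchangeable and smooth ones \cite{WHGS23,WGS23,WS26}. For smooth adversaries, \eqref{eq:V} and \eqref{eq:U} are identified with each other in \cite[Example 2]{WGS23}. We will see that for general restrictions they need not even have the same order. We know of no earlier bound on \eqref{eq:U} in terms of \eqref{eq:V} or \eqref{eq:RST} for general classes and restrictions.

Our main contribution is such a bound. We use a random average $\Sig_T$ that never exceeds the right side of \eqref{eq:RST}, and can be smaller by a factor of order $T$. We prove that
\begin{align}\label{eq:intro}
\Val_T=\Sig_T\qquad\text{and}\qquad \Sig_T\le\Uni_T\le C\,\Sig_T\log\frac{2T}{\Sig_T}
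\end{align}
with a universal constant $C$. The identity holds for every restriction and comes from a classical induction. The last inequality is the substantial part. It holds whenever the adversary's future options do not depend on the outcomes of its random draws. This covers the worst-case, constrained, smoothed and hybrid adversaries of \cite{RST11}, and the fixed sets of distributions studied in \cite{HRS21,BDGR22,BK25,BSR26}. No dimension assumption is placed on $\F$. Our results concern supervised learning with known restrictions, and the strategies are not computationally efficient.

Section~\ref{sec:value} defines the two games, and Section~\ref{sec:main} states the main theorem. In Section~\ref{sec:entropy} we derive it from a minoration lemma and a chaining lemma. The same lemmas give an entropy characterization of both values and a Lipschitz composition bound. Section~\ref{sec:lower} contains the three lower bounds. Longer proofs are collected in the Appendix.

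\section{Value of the Game}\label{sec:value}

Let $\F\subseteq[-1,1]^\X$ be nonempty. We use the protocol with side information, to which \eqref{eq:RST} applies by \cite[Remark 22]{RST11}. On round $t$ the player sees $x_t$, predicts $\hat y_t=\hat y_t(x_{1:t},y_{1:t-1})\in[-1,1]$, and then sees $y_t\in\{\pm1\}$. Unless stated otherwise, the loss is $\phi(\hat y,y)=|\hat y-y|=1-y\hat y$, so that
\[
\Reg(x_{1:T},y_{1:T})=\sup_{f\in\F}\sum_{t=1}^Ty_t\bigl(f(x_t)-\hat y_t\bigr).
\]
Since this is linear in the predictions, we consider deterministic players.

\begin{definition}
A \emph{restriction} assigns to each $t\le T$ and each $x_{1:t-1}$ a nonempty set $\PD_t(x_{1:t-1})$ of distributions on $\X$. A process $(x_t,y_t)_{t\le T}$ is \emph{admissible} if it is adapted to a filtration $(\G_t)_{t\ge0}$ such that the law of $x_t$ given $\G_{t-1}$ belongs to $\PD_t(x_{1:t-1})$ almost surely.
\end{definition}

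The supremum in \eqref{eq:V} is over admissible processes. The set $\PDA$ in \eqref{eq:U} consists of the laws of $x_{1:T}$ under these processes. Hence $\Val_T\le\Uni_T$. The filtration may contain private coins of the adversary, so mixtures of allowed distributions are available and we need not assume that $\PD_t$ is convex.

\begin{definition}\label{def:steer}
A restriction is \emph{steerable} if there is a Borel map $\kappa$ on $\X$ such that
\begin{enumerate}
\item $\PD_t(x_{1:t-1})$ depends only on $\kappa(x_1),\ldots,\kappa(x_{t-1})$;
\item $\kappa$ is almost surely constant under each $p\in\PD_t(x_{1:t-1})$.
\end{enumerate}
\end{definition}

Thus $\kappa(x_t)$ is a part of the move that the adversary controls exactly, and only this part affects later rounds. The following restrictions are steerable.
\begin{itemize}
\item \emph{History-independent restrictions}, with $\kappa$ constant. These include worst-case and smoothed adversaries, and the hybrid adversary of \cite{LM09}.
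\item \emph{Deterministic constraints} $C_t(x_{1:t})=1$. Here $\PD_t$ consists of the allowed point masses and $\kappa$ is the identity.
\item \emph{Constrained moves with noise.} The adversary announces centers $c_t$ that obey arbitrary constraints, and $x_t$ consists of $c_t$ and a random perturbation of it. Here $\kappa(x_t)=c_t$.
\end{itemize}

We make the usual measurability assumptions. The space $\X$ is standard Borel. The class $\F$ has a countable subset of Borel functions that is dense in the product topology. The graph of each $\PD_t$ is analytic, and strategies are universally measurable. The value functions below are then upper semianalytic, and their suprema admit universally measurable near-optimal selectors \cite[Propositions 7.47, 7.48 and 7.50]{BS78}. All spaces in our lower bounds are finite. We write $x$ for $x_{1:T}$ when no confusion can arise, and $\clip(a)=\max\{-1,\min\{1,a\}\}$.

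\section{Random Averages and the Main Theorem}\label{sec:main}

We recall the complexity in \eqref{eq:RST}. Let $\jp$ be a law on sequences of instance-label pairs, with conditional distributions $p_t$. On round $t$, draw $z_t=(x_t,y_t)$ and a tangent copy $z_t'$ independently from $p_t(\cdot\mid\chi_{1:t-1})$, and draw a fair sign $\epsilon_t$. Put $\chi_t=z_t$ if $\epsilon_t=-1$ and $\chi_t=z'_t$ otherwise. Then
\[
\Rad_T(\phi(\F),\jp)=\En\sup_{f\in\F}\sum_{t=1}^T\epsilon_t\,\phi(f(x_t),y_t).
\]
When the restriction depends on the history, the points $x_t$ in this sum need not form an allowed sequence. The next quantity involves allowed sequences only.

\begin{definition}
The \emph{tangent-free complexity} of $\F$ under the restriction $\PD_{1:T}$ is
\[
\Sig_T=\sup_{p_1\in\PD_1}\En_{x_1\sim p_1}\En_{\epsilon_1}\cdots\sup_{p_T\in\PD_T(x_{1:T-1})}\En_{x_T\sim p_T}\En_{\epsilon_T}\left[\sup_{f\in\F}\sum_{t=1}^T\epsilon_tf(x_t)\right].
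\]
\end{definition}

We have $0\le\Sig_T\le T$. For i.i.d. instances $\Sig_T$ is the classical Rademacher complexity, and without restrictions it is the sequential one of \cite{RST15}. For smoothed adversaries it appears as an upper bound in \cite[Theorem 23]{RST11}.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For every restriction,
\[
\Val_T=\Sig_T\le2\sup_{\jp}\Rad_T(\phi(\F),\jp),
\]
where $\jp$ ranges over the laws of admissible processes.
\item[(b)] For every steerable restriction,
\begin{align}\label{eq:main}
\Uni_T\le409\,\Sig_T\left\lceil\log_2\frac{2T}{\Sig_T}\right\rceil,
\end{align}
where the right side is read as $0$ if $\Sig_T=0$. More precisely, if $\Sig_T>0$, there are a player and a function $\Gamma:\X^T\to\reals$ with the following properties. For every $\jp\in\PDA$, $\En_{\jp}\Gamma$ is at most the right side of \eqref{eq:main}. For every $x\in\X^T$ and all convex $1$-Lipschitz losses $\ell_t:[-1,1]\to\reals$, each revealed after the prediction of its round,
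\[
\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\F}\sum_{t=1}^T\ell_t(f(x_t))\le\Gamma(x).
\]
\end{enumerate}
\end{theorem}

Part (a) uses the backward induction known for fixed and for worst-case sequences \cite{Cover65,CL99,RSS12}, and we claim no novelty for that method. The inequality in (a) can be very far from an equality.

\begin{example}
Constrain $x_t$ to be a binary string of length $t$ that extends $x_{t-1}$. For $a\in\{0,1\}^T$, let $f_a$ equal $1$ on a string of length $t$ if it differs from $a_{1:t}$ in exactly the last bit, and $0$ otherwise. Let $\F$ consist of these functions and the zero function. Each $f_a$ is nonzero at most once along an allowed sequence. Always playing zero therefore gives $\Val_T\le\Uni_T\le1$.

Now let $\jp$ append a fair bit and use the label $-1$ on every round, so that the loss is $1+f(x_t)$. If $a$ is the string in $\chi_T$, then $f_a(x_t)=1$ exactly when $\epsilon_t=1$ and $x_t\neq x_t'$. Hence $\Rad_T(\phi(\F),\jp)\ge T/4$.
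\end{example}

\section{Analyzing the Value through Covers}\label{sec:entropy}

Labels chosen in hindsight carry information about future instances, and this destroys the martingale structure behind \eqref{eq:RST}. We therefore pass through an object that does not involve labels.

A \emph{predictor} is a sequence $g$ of maps $g_t:\X^t\to[-1,1]$. For $\eta>0$ and a finitely supported distribution $\nu$ on predictors, put
\begin{align*}
D_\eta(f,g;x)&=\sum_{t=1}^T\min\bigl\{1,\ \eta^2(f(x_t)-g_t(x_{1:t}))^2\bigr\},\\
H_\eta(\nu,x)&=\sup_{f\in\F}\Bigl(-\log\En_{g\sim\nu}\,e^{-D_\eta(f,g;x)}\Bigr).
\end{align*}

\begin{definition}
For a set $\PDA$ of laws on $\X^T$, the \emph{entropy} of $\F$ at resolution $\eta$ and its \emph{Sudakov functional} are
\[
\Ent_T(\eta)=\inf_\nu\sup_{\jp\in\PDA}\En_{x\sim\jp}H_\eta(\nu,x),\qquad\Sud_T=\sup_{\eta>0}\frac{\Ent_T(\eta)}{\eta}.
\]
\end{definition}

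If $N$ predictors approximate every $f$ on $x$ within root mean square error $\alpha$, their uniform distribution has $H_\eta(\nu,x)\le\log N+\eta^2\alpha^2T$. The zero predictor gives $\Ent_T(\eta)\le T\min\{1,\eta^2\}$, so $\Sud_T\le T$. The definition combines the stochastic sequential covers of \cite{WHGS23}, the fractional covers of \cite{ABDMNY21,BDR21}, and Talagrand's truncated distances for Bernoulli processes \cite{Tal21}.

The key step is a minoration. A small value against \emph{causal} labels produces one cover that works for all of $\F$ simultaneously, and hence also for a function selected after the whole sequence is seen.

\begin{lemma}[Minoration]\label{lem:minor}
Let the restriction be steerable and let $\eta>0$. There are a finitely supported distribution $\nu$ on predictors and a function $Z:\X^T\to(0,\infty)$ such that $\En_\jp Z\le1$ for all $\jp\in\PDA$, and
\[
H_\eta(\nu,x)\le17\bigl(\eta\,\Sig_T+\log Z(x)\bigr)\qquad\text{for all }x\in\X^T.
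\]
\end{lemma}

The predictors are obtained by feeding artificial labels to a learner, an idea of Ben-David, P\'al and Shalev-Shwartz \cite{BPS09}. The difficulty here is that the learner's guarantee holds only on average over the instances, whereas the artificial labels suited to $f$ may depend on all of them. We let the learner skip each round on which its potential has large curvature, and we halve the labels on the other rounds. Steerability makes the potential after a skip independent of the noise. Together these changes turn the bound in expectation into an exponential moment bound, which survives a change of measure on the labels.

The second step combines covers across resolutions. It follows the chaining forecasters of \cite{CL99,GG15}, with the Prod update of \cite{CMS07} at each level and a truncation adapted to $D_\eta$.

\begin{lemma}[Chaining]\label{lem:chain}
Let $n\ge1$ be an integer, and let $\nu_k$, $-n<k\le n$, be finitely supported distributions on predictors. Suppose that on round $t$ a forecaster sees $x_t$ and a $1$-Lipschitz function $\psi_t:[-1,1]\to\reals$, outputs $\hat u_t\in\reals$, and then sees $w_t\in[-1,1]$. There is a forecaster that guarantees, on every sequence,
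\begin{align}\label{eq:chain}
\sup_{f\in\F}\sum_{t=1}^Tw_t\bigl(\psi_t(f(x_t))-\hat u_t\bigr)\le\Gamma(x):=2^{1-n}T+12\sum_{k=1-n}^n2^{-k}H_{2^k}(\nu_k,x).
\end{align}
There is also a player, with predictions in $[-1,1]$, whose regret is at most $\Gamma(x)$ for every sequence of convex $1$-Lipschitz losses.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(b)}]
Take $\nu_k$ and $Z_k$ from Lemma~\ref{lem:minor} with $\eta=2^k$, and apply Lemma~\ref{lem:chain}. By Jensen's inequality, $\En_\jp\log Z_k\le0$. Therefore, for all $\jp\in\PDA$,
\[
\En_\jp\Gamma\le2^{1-n}T+12\cdot17\cdot2n\,\Sig_T=2^{1-n}T+408\,n\,\Sig_T.
\]
If $\Sig_T>0$, choose $n=\lceil\log_2(2T/\Sig_T)\rceil$, so that $2^{1-n}T\le\Sig_T$. If $\Sig_T=0$, let $n\to\infty$.
\end{proof}

The covering bounds in \cite[Theorem 8]{RST11} and in \cite{WHGS23} bound regret from above. For $\Ent_T$ there is also a converse.

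\begin{theorem}\label{thm:entropy}
For an arbitrary nonempty set $\PDA$ of laws on $\X^T$,
\begin{align}\label{eq:entropy}
\frac12\,\Sud_T\le\Uni_T\le\inf_{n\ge1}\left\{2^{1-n}T+12\sum_{k=1-n}^n2^{-k}\Ent_T(2^k)\right\}\le25\,\Sud_T\left\lceil\log_2\frac{2T}{\Sud_T}\right\rceil.
\end{align}
If $\PDA$ comes from a steerable restriction, then also $\Sud_T/17\le\Val_T\le\Uni_T$.
\end{theorem}

Blanchard and Kpotufe \cite{BK25} asked for characterizations of learnability that lead to tighter regret bounds. For adaptive adversaries, Theorem~\ref{thm:entropy} gives one that determines the rate up to a single logarithm and applies to real-valued classes. That logarithm cannot be removed, for the usual reason. If $x_t=t$ and $\F$ consists of all functions with $f(t)=\pm1/t$, then $\Val_T\ge\log T$, while $\Ent_T(\eta)\le\sum_t\min\{1,\eta^2/t^2\}\le2\eta$.

\begin{corollary}
Fix a class and a steerable restriction for each horizon. The following are equivalent: (i) $\Val_T=o(T)$; (ii) $\Ent_T(\eta)=o(T)$ for every $\eta>0$; (iii) $\Uni_T=o(T)$.
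\end{corollary}
\begin{proof}
The bound $\Ent_T(\eta)\le17\eta\Val_T$ shows that (i) implies (ii). Under (ii), \eqref{eq:entropy} gives $\limsup_T\Uni_T/T\le2^{1-n}$ for every $n$, which is (iii). Finally, $\Val_T\le\Uni_T$.
\end{proof}

The supervised results in \cite[Section 7]{RST11} apply whenever a Lipschitz composition lemma is available, and they are instantiated there for i.i.d. and for worst-case instances. Our argument supplies such a lemma for all history-independent restrictions.

\begin{corollary}\label{cor:comp}
Let the restriction be history-independent. Let $\phi$ be any bounded measurable loss, on any label space, that is $1$-Lipschitz in the prediction. If every conditional distribution $p_t$ of $\jp$ has its $x$-marginal in $\PD_t$, then $\Rad_T(\phi(\F),\jp)$ is at most the right side of \eqref{eq:main}.
\end{corollary}
\begin{proof}
In the process that defines $\Rad_T$, the law of $x_t$ given all earlier rounds lies in $\PD_t$. So the law of $x_{1:T}$ belongs to $\PDA$. Apply \eqref{eq:chain} with $\psi_t=\phi(\cdot,y_t)$ and $w_t=\epsilon_t$. The output $\hat u_t$ is independent of $\epsilon_t$, which gives $\Rad_T(\phi(\F),\jp)\le\En\Gamma$. Now bound $\En\Gamma$ as in the proof of Theorem~\ref{thm:main}(b).
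\end{proof}

\section{Lower Bounds}\label{sec:lower}

Theorem~\ref{thm:main}(b) loses a logarithm, assumes steerability, and lets the player see $x_t$ before predicting. We show that none of these features can be dropped.

\subsection{The Logarithmic Factor}

Hindsight helps the adversary by an unbounded factor even if the same set of distributions is allowed on every round.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ with the following property. For all integers $T$ and $1\le M\le cT$, there are a finite class $\F$ and a finite set $\mathcal Q$ of distributions such that, under the restriction $\PD_t\equiv\mathcal Q$,
\[
\Val_T\le4M\qquad\text{and}\qquad\Uni_T\ge c\,M\,\frac{\log(T/M)}{\log\log\log(T/M)}.
\]
\end{theorem}

So \eqref{eq:main} is optimal up to a triple logarithm at every size of the value, from constant to linear in $T$. We do not know whether this last gap can be closed.

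The construction places rewards on the levels of a tree. Collecting the reward at a node requires a random draw, and this draw scrambles the signs of the rewards already collected below it. A causal adversary keeps only a constant number of levels' worth of reward. An adversary who knows the draws keeps all of them.

\subsection{Restrictions That Remember the Noise}

\begin{proposition}\label{prop:noise}
For every $T$ there are a restriction and a finite class $\F$ with $\Val_T\le1+2\sqrt T$ and $\Uni_T\ge T$. Under the same restriction, the class $\{|f|:f\in\F\}$ has $\Val_T\ge T/2$.
\end{proposition}
\begin{proof}
Let $x_1$ be the empty string. To form $x_{t+1}$, the adversary appends a symbol $\xi_t$ to $x_t$. It may choose between $\xi_t=0$ and a fair sign $\xi_t$. For $a\in\{-1,0,1\}^T$, let $f_a(a_{1:t-1})=a_t$ for $t\le T$, and let $f_a$ vanish on all other strings.

If $a$ and $\xi_{1:T-1}$ have a longest common prefix of length $k$, then $f_a(x_t)=\xi_t$ for $t\le k$ and $f_a(x_t)=0$ for $t>k+1$. The player who predicts zero thus has regret at most $1+\max_{0\le k<T}\sum_{t\le k}y_t\xi_t$. For an admissible process these sums form a martingale, and Doob's inequality gives $\Val_T\le1+2\sqrt T$.

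Next let all $\xi_t$ be fair signs. Set $y_t=\xi_t$ for $t<T$, and let $y_T$ be an independent fair sign. Each label is independent of what the player has seen, and $f_{y_{1:T}}$ matches all labels. Hence $\Uni_T\ge T$.

For the last claim, use fair labels and append a random sign exactly when $y_t=1$. Some $f_a$ then satisfies $|f_a(x_t)|=\ind{y_t=1}$ for all $t$, so the expected regret is at least $T/2$.
\end{proof}

Without steerability, then, learnability is not even preserved by Lipschitz maps. In particular, no entropy that decreases under such maps can characterize $\Val_T$ for all restrictions.

\subsection{Proper Learning with I.I.D. Instances}

Call a player \emph{proper} if it commits to a distribution on $\F$ before seeing $x_t$, and $\hat y_t$ is the mean of $f(x_t)$ under that distribution. For i.i.d. instances and causal labels, proper players achieve regret at most twice the classical Rademacher complexity \cite[Corollary 19]{RST11}. With labels chosen in hindsight they can do far worse.

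\begin{theorem}\label{thm:proper}
For every $T\ge18$ there are a finite class $\F$ and a distribution $p$ such that, under the restriction $\PD_t\equiv\{p\}$, we have $\Sig_T\le5$, but every proper player has
\[
\En_{x\sim p^T}\max_{y_{1:T}}\Reg(x,y_{1:T})\ge\frac1{16}\left\lfloor\left(\frac T{\log T}\right)^{1/6}\right\rfloor-1.
\]
\end{theorem}

On this problem the player of Theorem~\ref{thm:main}(b) has expected worst-case regret $O(\log T)$.

\appendix
\section*{Appendix}

For $w_{1:T}\in[-1,1]^T$, define potentials by
\begin{align}
R_T(x_{1:T};w_{1:T})&=\sup_{f\in\F}\sum_{t=1}^Tw_tf(x_t),\notag\\
R_{t-1}(x_{1:t-1};w_{1:t-1})&=\sup_{p\in\PD_t(x_{1:t-1})}\En_{x_t\sim p}\En_\epsilon\,R_t(x_{1:t};w_{1:t-1},\epsilon),\label{eq:pot}
\end{align}
where $\epsilon$ is a fair sign. Then $R_0=\Sig_T$. For $i\le t$, the following properties hold for $R_T$ and are preserved by \eqref{eq:pot}.
\begin{itemize}
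\item[(P1)] $R_t$ is convex and $1$-Lipschitz in $w_i$.
\item[(P2)] If the restriction is steerable and $w_i=0$, then $R_t$ depends on $x_i$ only through $\kappa(x_i)$.
\end{itemize}
We also use the Gibbs variational formula on a finite set,
\begin{align}\label{eq:gibbs}
\log\En_\pi e^{h}=\max_Q\bigl\{\En_Qh-\KL(Q\|\pi)\bigr\}.
\end{align}
Finally, let $\pi$ be uniform on $\{\pm1\}^T$, and suppose that $\epsilon_t$ has conditional mean $\beta_t$ given $\epsilon_{1:t-1}$ under $Q$. The chain rule and the inequality $\KL\le\chi^2$ give
\begin{align}\label{eq:kl}
\KL(Q\|\pi)\le\En_Q\sum_{t=1}^T\beta_t^2.
\end{align}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}(a)}]
Put $r_t(u)=R_t(x_{1:t};y_{1:t-1},u)$ and predict $\hat y_t=(r_t(1)-r_t(-1))/2$. This lies in $[-1,1]$ by (P1). Since $r_t(y_t)=y_t\hat y_t+\En_\epsilon r_t(\epsilon)$, telescoping gives
\[
\Reg=R_T(x_{1:T};y_{1:T})-\sum_ty_t\hat y_t=\Sig_T+\sum_t\bigl[\En_\epsilon r_t(\epsilon)-R_{t-1}(x_{1:t-1};y_{1:t-1})\bigr].
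\]
For an admissible process, each bracket has nonpositive mean given $\G_{t-1}$, by \eqref{eq:pot}. Hence $\Val_T\le\Sig_T$.

Conversely, fix $\delta>0$. Let each $y_t$ be a fresh fair sign, and draw $x_t$ from a distribution that attains \eqref{eq:pot} within $\delta/T$ at $w_{1:t-1}=y_{1:t-1}$. Every player has $\En\, y_t\hat y_t=0$. Its expected regret is therefore $\En\sup_f\sum_ty_tf(x_t)\ge\Sig_T-\delta$. This proves $\Val_T=\Sig_T$.

Let $\jp$ be the law of this process. Given the process, draw $(x_t',y_t')$ independently from the successive conditional distributions of $\jp$. The variables $y_t'f(x'_t)$ have conditional mean zero, so Jensen's inequality gives
\[
\Sig_T-\delta\le\En\sup_f\sum_t\bigl(y_tf(x_t)-y'_tf(x_t')\bigr)=\En\sup_f\sum_t\bigl(\phi(f(x'_t),y'_t)-\phi(f(x_t),y_t)\bigr).
\]
The symmetrization inequality of \cite[Theorem 3]{RST11} bounds the last expression by $2\sup_\jp\Rad_T(\phi(\F),\jp)$.
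\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:minor}}]
\emph{The predictors.} Fix $\epsilon\in\{\pm1\}^T$. We define a predictor $g=g^\epsilon$ and weights $w_t$ recursively. Given $x_{1:t}$ and $w_{1:t-1}$, let $r_t(u)=R_t(x_{1:t};w_{1:t-1},u)$ and
\[
g_t=r_t(\tfrac12)-r_t(-\tfrac12),\qquad
c_t=\frac{r_t(\frac12)+r_t(-\frac12)}2-r_t(0),\qquad
d_t=R_{t-1}(x_{1:t-1};w_{1:t-1})-r_t(0).
\]
By (P1), $|g_t|\le1$ and $c_t\ge0$. Call round $t$ \emph{active} if $\eta c_t\le1$ and \emph{skipped} otherwise. Set $w_t=\epsilon_t/2$ on active rounds and $w_t=0$ on skipped rounds. The numbers $g_t,c_t,d_t$ depend only on $x_{1:t}$ and $\epsilon_{1:t-1}$. Let $\pi$ be uniform on $\{\pm1\}^T$, and let $\nu$ be the law of $g^\epsilon$ under $\pi$.

On either kind of round,
\[
R_t(x_{1:t};w_{1:t})-R_{t-1}(x_{1:t-1};w_{1:t-1})=w_tg_t+c_t\ind{t\text{ is active}}-d_t.
\]
Sum over $t$, multiply by $\eta$, and add the number $K$ of skipped rounds. For all $x$, $\epsilon$ and $f\in\F$, we obtain
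\begin{align}\label{eq:path}
\eta\sum_tw_t\bigl(f(x_t)-g_t\bigr)+K\le\eta\Sig_T+\Lambda(x,\epsilon),\qquad\Lambda=\sum_t\bigl(\min\{\eta c_t,1\}-\eta d_t\bigr).
\end{align}

\emph{An exponential moment.} Keep $\epsilon$ fixed and let $x$ come from an admissible process. Condition on $\G_{t-1}$. This fixes $x_{1:t-1}$, $w_{1:t-1}$ and the conditional law $p\in\PD_t(x_{1:t-1})$ of $x_t$. By (P2) and Definition~\ref{def:steer}, $r_t(0)$ is $p$-almost surely constant, and so is $d_t$. Convexity gives $r_t(\pm\frac12)\le\frac12r_t(0)+\frac12r_t(\pm1)$. With \eqref{eq:pot}, this yields
\[
d_t\ge\En_p\left[\frac{r_t(1)+r_t(-1)}2-r_t(0)\right]\ge2\,\En_pc_t.
\]
Since $e^a\le1+2a$ for $a\in[0,1]$,
\[
\En_p\exp\bigl(\min\{\eta c_t,1\}-\eta d_t\bigr)\le(1+2\eta\,\En_pc_t)e^{-\eta d_t}\le(1+\eta d_t)e^{-\eta d_t}\le1.
\]
Iterating, $\En\, e^{\Lambda(x,\epsilon)}\le1$ for each fixed $\epsilon$. Hence $Z(x)=\En_{\epsilon\sim\pi}e^{\Lambda(x,\epsilon)}$ satisfies $\En_\jp Z\le1$ for every $\jp\in\PDA$.

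\emph{A change of measure.} Now fix the whole sequence $x$ and a function $f\in\F$. Put $\Delta_t=f(x_t)-g_t$, a function of $\epsilon_{1:t-1}$. Let $Q$ be the law under which $\epsilon_t$ has conditional mean
\[
\beta_t=\tfrac14\clip(\eta\Delta_t)\,\ind{t\text{ is active}},
\]
and let $J=\En_Q\sum_{t\text{ active}}\min\{1,\eta^2\Delta_t^2\}$. By \eqref{eq:kl}, $\KL(Q\|\pi)\le J/16$. Since $a\clip(a)\ge\min\{1,a^2\}$,
\[
\En_Q\Bigl[\eta\sum_tw_t\Delta_t\Bigr]=\frac12\,\En_Q\sum_t\beta_t\,\eta\Delta_t\ge\frac J8.
\]
Take the $Q$-expectation of \eqref{eq:path}. By \eqref{eq:gibbs}, $\En_Q\Lambda\le\log Z(x)+J/16$. Therefore
\[
\frac J{16}+\En_QK\le\eta\Sig_T+\log Z(x).
\]
Each skipped round contributes at most $1$ to $D_\eta$. A second use of \eqref{eq:gibbs} gives
\[
-\log\En_\pi e^{-D_\eta(f,g^\epsilon;x)}\le\En_QD_\eta(f,g^\epsilon;x)+\KL(Q\|\pi)\le\frac{17}{16}J+\En_QK\le17\bigl(\eta\Sig_T+\log Z(x)\bigr).
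\]
Neither $\nu$ nor $Z$ depends on $f$, so we may take the supremum over $f$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:chain}}]
\emph{The forecaster.} Set $g^{-n}=h^{-n}=0$. Given predictors $g^{1-n},\ldots,g^n$, evaluated along $x$, define on each round
\[
h_t^k=\begin{cases}g^k_t&\text{if }|g_t^j-g_t^{j-1}|\le3\cdot2^{-j}\text{ for all }-n<j\le k,\\ h_t^{k-1}&\text{otherwise,}\end{cases}
\qquad u_t^k=\psi_t(h_t^k)-\psi_t(h_t^{k-1}).
\]
Then
\begin{align}\label{eq:incr}
|u_t^k|\le|h_t^k-h_t^{k-1}|\le\min\bigl\{3\cdot2^{-k},\ |g_t^k-g_t^{k-1}|\bigr\}.
\end{align}
The number $u_t^k$ depends only on the predictors of index at most $k$. Let $\pi_k=\nu_{1-n}\otimes\cdots\otimes\nu_k$ and $\lambda_k=2^k/6$, so that $|\lambda_kw_tu_t^k|\le1/2$. Define
\[
W_t^k=\prod_{s\le t}(1+\lambda_kw_su_s^k),\qquad
\hat u_t^k=\frac{\En_{\pi_k}[W_{t-1}^ku_t^k]}{\En_{\pi_k}W^k_{t-1}},\qquad
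\hat u_t=\psi_t(0)+\sum_{k=1-n}^n\hat u_t^k.
\]
We have $\log\En_{\pi_k}W_T^k=\sum_t\log(1+\lambda_kw_t\hat u_t^k)\le\lambda_k\sum_tw_t\hat u^k_t$. Bound the left side from below using \eqref{eq:gibbs} and $\log(1+a)\ge a-a^2$ for $|a|\le1/2$. For every distribution $Q$ on the support of $\pi_k$, this gives
\begin{align}\label{eq:prod}
\En_Q\sum_tw_t(u_t^k-\hat u_t^k)\le\frac{\KL(Q\|\pi_k)}{\lambda_k}+\lambda_k\En_Q\sum_t(u_t^k)^2.
\end{align}

\emph{The chain.} Fix the entire sequence and $f\in\F$. Let $a_{t,k}=\min\{1,2^k|f(x_t)-g_t^k|\}$, so that $\sum_ta_{t,k}^2=D_{2^k}(f,g^k;x)$. We claim that
\begin{align}\label{eq:two}
(u_t^k)^2\le9\cdot4^{-k}\bigl(a_{t,k}^2+a_{t,k-1}^2\bigr),\qquad
|f(x_t)-h_t^n|\le2^{-n}+8\sum_{k=1-n}^n2^{-k}a_{t,k}^2.
\end{align}
The first bound follows directly from \eqref{eq:incr} if $a_{t,k}$ or $a_{t,k-1}$ equals $1$. Otherwise the triangle inequality gives $2^k|g^k_t-g_t^{k-1}|\le a_{t,k}+2a_{t,k-1}$, and the bound follows again. In this case we also have $|g_t^k-g_t^{k-1}|\le3\cdot2^{-k}$.

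For the second bound, note that $a_{t,-n}\le2^{-n}<1$. If $a_{t,k}<1$ for all $k$, then $h_t^n=g_t^n$ is within $2^{-n}$ of $f(x_t)$. Otherwise let $j$ be the least index with $a_{t,j}=1$. Then $h_t^{j-1}=g_t^{j-1}$, and by \eqref{eq:incr},
\[
|f(x_t)-h_t^n|\le2^{1-j}+\sum_{k\ge j}3\cdot2^{-k}\le8\cdot2^{-j}.
\]
This proves \eqref{eq:two}.

\emph{Summing the levels.} By \eqref{eq:gibbs}, for each $k>-n$ there is a distribution $Q_k$ such that
\[
K_k+\Phi_k\le H_{2^k}(\nu_k,x),\qquad\text{where }K_k=\KL(Q_k\|\nu_k),\quad\Phi_k=\En_{g\sim Q_k}D_{2^k}(f,g;x).
\]
Also put $\Phi_{-n}=D_{2^{-n}}(f,0;x)\le4^{-n}T$. Draw $g^k\sim Q_k$ independently, and write
\[
\psi_t(f(x_t))-\hat u_t=\bigl(\psi_t(f(x_t))-\psi_t(h^n_t)\bigr)+\sum_k(u_t^k-\hat u_t^k).
\]
Multiply by $w_t$, sum over $t$, and take expectations. Below, $j$ and $k$ range from $1-n$ to $n$. By \eqref{eq:prod} and \eqref{eq:two},
\begin{align*}
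\sum_tw_t\bigl(\psi_t(f(x_t))-\hat u_t\bigr)
&\le2^{-n}T+\sum_k2^{-k}\Bigl(8\Phi_k+6\sum_{j\le k}K_j+\tfrac32(\Phi_k+\Phi_{k-1})\Bigr)\\
&\le\tfrac74\,2^{-n}T+\sum_k2^{-k}\Bigl(12K_k+\tfrac{41}4\Phi_k\Bigr)\le\Gamma(x).
\end{align*}

\emph{Convex losses.} Take $\psi_t$ to be the identity and predict $\hat y_t=\clip(\hat u_t)$. Let $-v_t\in[-1,1]$ be a subgradient of $\ell_t$ at $\hat y_t$, so that $\ell_t(\hat y_t)-\ell_t(f(x_t))\le v_t(f(x_t)-\hat y_t)$. If $v_t(\hat u_t-\hat y_t)>0$, then $\hat y_t$ is the sign of $v_t$ and the right side is nonpositive. In this case give the forecaster $w_t=0$. Otherwise give it $w_t=v_t$. In both cases $\ell_t(\hat y_t)-\ell_t(f(x_t))\le w_t(f(x_t)-\hat u_t)$, and \eqref{eq:chain} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:entropy}}]
The second inequality in \eqref{eq:entropy} is Lemma~\ref{lem:chain} with nearly optimal $\nu_k$. The third follows by taking $n=\lceil\log_2(2T/\Sud_T)\rceil$, or $n\to\infty$ if $\Sud_T=0$. For steerable restrictions, Lemma~\ref{lem:minor}, Jensen's inequality and Theorem~\ref{thm:main}(a) give $\Ent_T(\eta)\le17\eta\Val_T$.

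For the first inequality, fix a player and put $\Gamma_0(x)=\max_y\Reg(x,y)$. Let $g_t^\epsilon=\hat y_t(x_{1:t},\epsilon_{1:t-1})$, and let $\nu$ be the law of $g^\epsilon$ under the uniform distribution $\pi$. Fix $x$ and $f$, and put $\Delta_t=f(x_t)-g^\epsilon_t$. Let $Q$ give $\epsilon_t$ the conditional mean $\clip(\eta\Delta_t)$. By \eqref{eq:kl},
\[
\KL(Q\|\pi)\le\En_QD_\eta(f,g^\epsilon;x)\le\eta\,\En_Q\sum_t\epsilon_t\Delta_t\le\eta\,\Gamma_0(x).
\]
By \eqref{eq:gibbs}, $H_\eta(\nu,x)\le2\eta\Gamma_0(x)$. Taking expectations and optimizing over the player gives $\Ent_T(\eta)\le2\eta\,\Uni_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Put $\ell=\log(T/M)$, $b=\lceil8\log(4\ell)\rceil$ and $m=\lfloor\ell/(2\log b)\rfloor$. If $T/M$ exceeds a universal constant, then $m\ge1$, $m$ has order $\ell/\log\log\ell$, and
\begin{align}\label{eq:param}
2Mmb^{m-1}\le T,\qquad4me^{-b/8}\le1.
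\end{align}
We construct a game with $\Uni_T\ge Mm/2$ and $\Val_T\le4M$.

\emph{The construction.} Take $M$ complete $b$-ary trees with depths $0,\ldots,m-1$. A node $v$ has weight $\omega_v=b^{-\mathrm{depth}(v)}$, so the total weight is $Mm$. Number the nodes $1,\ldots,n$ with children before parents. A \emph{configuration} $z$ assigns to each node two signs $\rho_v,\sigma_v$ and a tag in $\{1,\ldots,T^3\}$. The \emph{symbol} of $v$ consists of its tag and the signs $(\rho_u,\sigma_u)$ of its children $u$. Let $z[v]$ be the string of the symbols of nodes $1,\ldots,v$, and let $z[0]$ be empty.

The instances are the strings $z[v]$ with $v\ge1$, together with a point $\bot$. The class has one function for each configuration:
\[
f_z(z[v])=\omega_v\,\rho_v\prod_{v'\text{ a proper ancestor of }v}\sigma_{v'},\qquad f_z=0\text{ on all other instances}.
\]
Put $q_v=2Mm/(T\omega_v)$, which is at most $1$ by \eqref{eq:param}. For each $v$ and each string $z[v-1]$, the set $\mathcal Q$ contains the following distribution: with probability $q_v$, extend the string by a uniformly random symbol for $v$, and otherwise output $\bot$. It also contains the point mass at $\bot$.

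\emph{Labels in hindsight.} Draw $z$ uniformly. Generate $z[1],z[2],\ldots,z[n]$ in order, where each attempt to produce $z[v]$ succeeds independently with probability $q_v$ and otherwise yields $\bot$. Output $\bot$ after the last success. The symbols are independent and uniform, so the law of the first $T$ instances belongs to $\PDA$. The expected completion time is $\sum_v1/q_v=T/2$. All $n$ strings therefore appear by round $T$ with probability at least $1/2$.

Label $z[v]$ by the sign of $f_z(z[v])$, and label $\bot$ by fresh fair signs. When $z[v]$ appears, $\rho_v$ has occurred in no instance and in no earlier label. Its label is thus a fair sign given what the player has seen, and $\En\sum_ty_t\hat y_t=0$. The sum $\sum_ty_tf_z(x_t)$ is nonnegative, and it equals $Mm$ if all strings appear. Hence $\Uni_T\ge Mm/2$.

\emph{Causal labels.} Let the player predict zero, and fix an admissible process. We must bound $\En\sup_z\sum_ty_tf_z(x_t)$. Let $E$ be the event that no instance other than $\bot$ is a prefix of, or equal to, an earlier instance. Each sampled string ends with a fresh tag, so $E$ fails with probability at most $T^2/T^3$. Its complement contributes at most $1$ to the expectation.

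For a configuration $z$, let $e_v$ be the label at the first occurrence of $z[v]$, or $0$ if there is none. With sums running over the children $u$ of $v$, define
\[
S_v=\frac1b\sum_u(\rho_ue_u+\sigma_uS_u),\qquad A_v=|e_v|+|S_v|.
\]
In particular, $S_v=0$ at a leaf. On $E$ no string occurs twice, and so
\begin{align}\label{eq:roots}
\sum_ty_tf_z(x_t)=\sum_{v\text{ a root}}(\rho_ve_v+\sigma_vS_v)\le\sum_{v\text{ a root}}A_v.
\end{align}
Let $\bar S_v$ be $S_v$ truncated to absolute value at most $2-|e_v|$. Then $|S_v-\bar S_v|=(A_v-2)_+$ and $e_v^2+\bar S_v^2\le4$. The numbers $e_v$ and $\bar S_v$ depend on $z$ only through $z[v]$.

Call round $t$ \emph{lucky at $v$} if $x_t=z[v]$ for some $z$ and
\begin{align}\label{eq:lucky}
\Bigl|\sum_u(\rho_ue_u+\sigma_u\bar S_u)\Bigr|>b,
\end{align}
where $e_u$ and $\bar S_u$ are computed from the rounds before $t$ only. This condition depends on $z$ only through $x_t$. Given $\G_{t-1}$, the string being extended and the numbers $e_u,\bar S_u$ are fixed. The $2b$ signs in a new symbol are independent and fair, and their squared coefficients sum to at most $4b$. By Hoeffding's inequality, a round that attempts node $v$ is lucky with conditional probability at most $2q_ve^{-b/8}$. Let $L_v$ count the rounds that are lucky at $v$. Since $\omega_vq_v=2Mm/T$,
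\begin{align}\label{eq:luckysum}
\En\sum_v\omega_vL_v\le4Mme^{-b/8}\le M.
\end{align}

We claim that on $E$, for every $z$ and $v$,
\begin{align}\label{eq:rec}
(A_v-2)_+\le B_v+L_v,\qquad\text{where }B_v=\frac1b\sum_u(A_u-2)_+.
\end{align}
We always have $|S_v|\le\frac1b\sum_uA_u\le2+B_v$. This proves the claim if $e_v=0$ or $L_v\ge1$. In the remaining case, $z[v]$ occurs on a round $t$ that is not lucky. On $E$, no prefix of $z[v]$ occurs after round $t$. The numbers in \eqref{eq:lucky} therefore already have their final values. It follows that $|S_v|\le1+B_v$ and $A_v\le2+B_v$, which proves the claim.

Multiply \eqref{eq:rec} by $\omega_v$ and sum over all nodes. The terms $\omega_u(A_u-2)_+$ of the non-root nodes cancel. With \eqref{eq:roots}, we find that on $E$,
\[
\sup_z\sum_ty_tf_z(x_t)\le2M+\sum_v\omega_vL_v.
\]
By \eqref{eq:luckysum}, $\Val_T\le3M+1\le4M$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:proper}}]
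\emph{The construction.} Let $d=\lfloor(T/\log T)^{1/6}\rfloor$, $\gamma=d/(2T)$ and $\alpha=\gamma d$. Then $\gamma\le1/2$ and $\alpha\le1$. Let $N$ be a power of two with $9T^5\le N<18T^5$, and let $A=[N]^{3d}$. Identify $A$ with a binary cube, and let $W_u(r)=(-1)^{\langle u,r\rangle}$ for $u,r\in A$. These functions are orthonormal under the uniform distribution. Call two elements of $[N]^{3d}$ \emph{linked} if some entry of one equals some entry of the other.

Let $\X$ be the disjoint union of $A$, whose points we call \emph{special}, and $[d]\times A$. The distribution $p$ is uniform on $A$ with probability $\gamma$ and uniform on $[d]\times A$ otherwise. For each pairwise linked tuple $\mathbf u=(u_1,\ldots,u_d)\in A^d$, the class contains the function
\[
f_{\mathbf u}(a)=\ind{a\in\{u_1,\ldots,u_d\}}\quad(a\in A),\qquad f_{\mathbf u}(i,r)=\alpha W_{u_i}(r).
\]

\emph{Rademacher complexity.} The probability that two rounds carry linked special points is at most $9d^2T^2/N\le1/T$. If no two rounds do, each $f_{\mathbf u}$ is nonzero on at most one special round. The special rounds thus contribute at most $2$ to $\Sig_T$. We have $\log|\F|\le3d^2\log N$ and $\log N\le6\log T$. By the maximal inequality for finitely many Rademacher sums, the other rounds contribute at most
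\[
\alpha\sqrt{2T\log|\F|}\le3d^3\sqrt{\frac{\log T}T}\le3.
\]
Hence $\Sig_T\le5$.

\emph{A coupling of instances and labels.} For $i=1,\ldots,d$ in turn, we draw two candidates $u_{i,0},u_{i,1}\in A$ and then an independent fair bit $\tau_i$. Call $u_{i,\tau_i}$ \emph{shown} and $u_i^*=u_{i,1-\tau_i}$ \emph{hidden}. For $j<i$ and $s\in\{0,1\}$, entry $j$ of $u_{i,s}$ is a copy of entry $d+2i-s$ of $u_j^*$. All other entries are fresh independent uniform elements of $[N]$.

The hidden points are pairwise linked, so $f_{\mathbf u^*}\in\F$. Every copied entry is a fresh entry of a hidden point, and it is copied only once. Given the bits, the entries of the shown points are therefore distinct fresh variables. So the shown points are i.i.d. uniform on $A$.

Declare each round special with probability $\gamma$, independently of everything else. Use $u_{i,\tau_i}$ as the $i$th special instance for $i\le d$. Draw every other instance independently and uniformly from the appropriate part of $\X$. Then $x\sim p^T$.

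Say that a round is in \emph{phase $i$} if exactly $i-1$ special rounds precede it. In phase $i\le d$, a special instance gets the label $-1$, and an instance $(i,r)$ gets the label $W_{u_{i,s}}(r)$ with a fresh fair bit $s$. All remaining labels are fresh fair signs. The expected regret under this coupling is a lower bound on the expected maximum over labels.

\emph{The player.} Consider a round in phase $i\le d$. Condition on the earlier rounds and on $u_{i,0},u_{i,1}$. The bit $\tau_i$ is still fair. By orthonormality, the conditional mean of $y_tf_{\mathbf u}(x_t)$ for any fixed $\mathbf u$ is
\[
\frac12\sum_{s=0}^1\left[\frac{(1-\gamma)\alpha}d\,\ind{u_{i,s}=u_i}-\gamma\,\ind{u_{i,s}\in\{u_1,\ldots,u_d\}}\right].
\]
This is nonpositive because $\alpha/d=\gamma$. In later phases the mean is zero. A proper player chooses its distribution over $\mathbf u$ from the earlier rounds, so $\En\sum_ty_t\hat y_t\le0$.

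\emph{The comparator.} The expected number of special rounds is $d/2$. By Markov's inequality, each round is in a phase $i\le d$ with probability at least $1/2$. Since $u_i^*$ is one of the two candidates, the non-special instances contribute at least
\[
T\cdot\frac12\cdot\frac{(1-\gamma)\alpha}{2d}\ge\frac d{16}
\]
to $\En\sum_ty_tf_{\mathbf u^*}(x_t)$. A shown point and a hidden point have independent last entries, so they coincide with probability at most $1/N$. The special instances therefore contribute at least $-d^2/N\ge-1$. The expected regret is at least $d/16-1$.
\end{proof}

\end{document}
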